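# Learning Policy Gradients from Single Choices When Agents Maximize Quasilinear Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-free methods for learning a treatment rule from strategic agents perturb the rule's parameters, and their variance diverges as the perturbation shrinks. We remove this tradeoff for agents who exactly maximize a quasilinear, strongly concave utility over continuous covariates, given a known bound on the concavity. Costs may otherwise be unknown, heterogeneous and nonsmooth. The planner adds a random ripple to the rule. The curvature of the ripple at an agent's chosen point gives an exactly unbiased estimate of her own response matrix, and the estimate stays bounded as the ripple vanishes. If the planner's payoff is a known function with bounded derivatives and the objective is strongly concave, regret over $T$ agents is $O(\log T)$, including the cost of experimenting. In a smooth one-good pricing problem with measurement noise $\tau$, minimax regret is of order $\log T+\tau\sqrt T$, against $\sqrt T$ for experiments that vary only the price. For smooth costs and interior choices, one wave of a second, arbitrarily small experiment consistently estimates the whole distribution of individual response matrices.

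Keywords: Design of Experiments, Strategic Classification, Revealed Preference
JEL Codes: C90, D82, C14

## 1 Introduction

A lender, platform or seller that conditions a treatment on behavior changes that behavior. To improve its rule, it must learn how strongly different individuals respond to incentives, usually while seeing each of them once. Munro (2021) showed how to do so without a parametric model. The planner announces slightly different parameters to different individuals, regresses payoffs on the perturbations, and takes a gradient step.

This information is expensive. A perturbation of size $h$ costs order $h^2$ per individual and yields a gradient estimate with variance of order $h^{-2}$. Balancing the two gives regret of order $\sqrt T$ over $T$ individuals, even for a strongly concave objective. Munro's guarantee sends the batch size to infinity and does not count this cost. Without strategic behavior, ordinary gradient ascent has regret $O(\log T)$. We ask whether ignorance of strategic behavior must really cost so much.

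For a broad class of optimizing agents, it need not. Consider an individual who reports $x=z+\gamma s$ when offered an extra marginal reward $s$, with $z$ and $\gamma$ unknown. Let $s$ depend on her report, as a triangular wave with slopes $\pm a$ and a random phase, where $a\gamma<1$. A rising segment of length $l$ attracts an interval of values of $z$ of length $(1-a\gamma)l$. A falling segment attracts an interval of length $(1+a\gamma)l$. Shifting the phase is equivalent to shifting $z$, so she lands on a rising segment with probability $(1-a\gamma)/2$. Her choice is a coin whose bias is her own manipulation ability. The height of the wave does not enter, so the wave can be arbitrarily small.

We develop this observation into four results.

1. **An exact estimator.** Suppose utility is quasilinear and strongly concave in $d$ covariates, with a known concavity bound. Then one choice gives a bounded, exactly unbiased estimate of the individual's $d\times d$ response matrix, for every perturbation size. Her behavior has exactly the distribution it would have under a Gaussian perturbation of the rule's slopes (Theorem 1).

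2. **First-order learning rates.** With a known payoff function and bounded derivatives, regret is $O(\log T)$ for strongly concave objectives and $O(\sqrt T)$ for concave ones on a bounded parameter set. For smooth nonconcave objectives, $O(\varepsilon^{-4})$ agents suffice to reach an $\varepsilon$-stationary point. The number of policy parameters does not appear explicitly in these bounds (Theorem 2).

3. **Sharp limits.** In a one-good pricing problem with smooth demand and strongly concave revenue, every experiment that varies only the price has worst-case regret of order at least $\sqrt T$. Over general tariffs, the minimax rate is $\log T+\tau\sqrt T$ when quantities are measured with Gaussian noise of size $\tau\le1$ (Theorem 3).

4. **Recovery of heterogeneity.** With smooth costs and interior choices, a single wave of arbitrarily small kinked perturbations recovers the joint distribution of covariates, outcomes and response matrices (Theorem 4). With heterogeneous quadratic costs, this identifies the objective at every parameter value.

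Our model is narrower than Munro's in several ways. Agents optimize exactly and have no income effects. Strong concavity excludes discrete choices and fixed costs of manipulation. Each outcome must either be unaffected by the rule or be an observable choice on which the rule can depend. We analyze measurement noise only in the pricing problem.

**Literature Review** Strategic classification and performative prediction were formulated by Hardt et al. (2016) and Perdomo et al. (2020). Frankel and Kartik (2022) show why the optimal rule must account for manipulation. One approach to estimation fits a response model (Björkegren et al., 2020; Miller et al., 2021). The other perturbs parameters, following Flaxman et al. (2005) and Wager and Xu (2021). Dong et al. (2018) obtain regret $O(T^{3/4})$ in this way for convex strategic classification. For smooth nonconvex problems with $k$ parameters, Liu et al. (2023) use $O(k^2\varepsilon^{-6})$ samples and Du et al. (2026) use $O(k^3\varepsilon^{-6})$. These two papers do not assume that agents optimize, and that assumption is the source of our improvement. The $\sqrt T$ lower bounds of Broder and Rusmevichientong (2012) and Shamir (2013) concern learners who choose only a price or a parameter. Our lower bound borrows the former paper's idea of an uninformative price.

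That the shape of a schedule leaves a trace in the density of choices is well known in public finance. Saez (2001) adjusts the income density for the curvature of the tax schedule, and Saez (2010) estimates elasticities from bunching at kinks. Blomquist et al. (2021) show that a given kink does not identify the elasticity without restrictions on heterogeneity, and Goff (2022) derives bounds under shape restrictions. We randomize the location of the curvature and repeat it everywhere. This gives an identity for each individual, in any dimension, with no density of types to extrapolate. Theorem 4 should be compared with Hausman and Newey (2016), who show that linear budget sets leave individual heterogeneity unidentified.

Menus of lotteries can elicit more than a posted price does, an idea that goes back to Becker et al. (1964). Zuo (2026) and Dai et al. (2026) use menus to improve regret in dynamic pricing, where a buyer's type is a scalar value. Here the type is an unknown cost function, and each agent faces a deterministic rule. We know of no earlier counterpart to Theorem 1 or Theorem 4.

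## 2 Model and Experiment Design

Each individual has an unobserved type $\theta$, drawn independently from an unknown distribution $G$. The type determines an outcome $Y\in\mathbb R^{d_y}$ and a cost $c(\cdot,\theta):\mathbb R^d\to\mathbb R\cup\{+\infty\}$. A report is *feasible* if its cost is finite. Facing an announced rule $\tilde w$, she reports

$$X\in\arg\max_x\ \tilde w(x)-c(x,\theta)$$

and receives the treatment $W=\tilde w(X)$. A positive individual weight on the treatment can be absorbed into $c$. The planner observes $X$ and $Y$ and earns $\pi(W,X,Y)$, where $\pi$ is known. All primitives and tie-breaking rules are measurable.

The planner wants to choose from a family $w(x;\beta)$, with $\beta$ in a closed convex set $B\subseteq\mathbb R^k$. Let $\Pi(\beta)$ be the expected payoff when $w(\cdot;\beta)$ is announced, which we assume is finite. While learning, the planner may announce rules outside the family. The framework covers the two examples of Munro (2021).

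**Example 1. Strategic Classification.** The treatment is a score $w(x;\beta)$, the outcome is true quality, and $\pi=-(Y-W)^2$. Costs can differ across individuals and can include absolute-value penalties, convex constraints and features that cannot be changed.

**Example 2. Price Discrimination.** A customer chooses a search history $x_1$ and a quantity $x_2$, and pays the unit price $p_0+p_1x_1$. We treat both choices as covariates, so $w(x;\beta)=-(p_0+p_1x_1)x_2$ and $\pi=-W$. Munro's specification is $c=(x_1-Z)^2/(2\gamma)-Vx_2+x_2^2/2$. A perturbation of the rule is a small rebate that depends on both choices.

### 2.1 Optimizing Personalized Policy

Let $B^+$ be the open $\rho_0$-neighborhood of $B$, for some $\rho_0>0$.

**Assumption 1.** The function $w$ is twice continuously differentiable. There is a known $\mu>0$ such that, for all $\theta$ and $\beta\in B^+$, the utility $f_\beta=w(\cdot;\beta)-c(\cdot,\theta)$ is proper, upper semicontinuous and $\mu$-strongly concave.

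Write $v(x,\beta,Y)=\pi(w(x;\beta),x,Y)$, and let $D(x,\beta)$ be the $k\times d$ matrix of cross derivatives of $w$. Matrix norms are operator norms.

**Assumption 2.** The function $\pi$ is continuously differentiable in $(W,X)$. For all types, feasible $x$, $\beta\in B^+$ and $e\in\mathbb R$,

$$\|D\|\le L,\qquad \|\nabla_xv\|,\ \|\nabla_\beta v\|\le K,\qquad |\pi(w(x;\beta)+e,x,Y)-v|\le K(|e|+e^2).$$

Assumption 1 holds in Example 1 for linear scores and closed, $\mu$-strongly convex costs. It holds in Example 2 if $\gamma$ is bounded and $p_1^2\gamma$ stays below a constant less than one. In both cases Assumption 2 holds if $B$, the outcomes and the feasible reports are bounded.

For a fixed type, define the response to an extra marginal reward $s\in\mathbb R^d$ and the resulting payoff:

$$r_\beta(s)=\arg\max_x\ f_\beta(x)+s^\top x,\qquad F(\beta,s)=v(r_\beta(s),\beta,Y).$$

Then $\Pi(\beta)=\mathbb E F(\beta,0)$. The Jacobian $S(s)$ of $r_\beta$ is the individual's *response matrix*.

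**Lemma 1.** Under Assumption 1:

(a) $r_\beta$ is $1/\mu$-Lipschitz. For almost every $s$, $S(s)$ exists, is symmetric, and satisfies $0\preceq S(s)\preceq I/\mu$.

(b) If $\xi$ is differentiable and $x$ maximizes $f_\beta+\xi$, then $x=r_\beta(\nabla\xi(x))$.

(c) If Assumption 2 also holds, $F$ is $K(1+L/\mu)$-Lipschitz in $\beta$ and $K/\mu$-Lipschitz in $s$. For each $\beta$ and almost every $s$,

$$\nabla_\beta F(\beta,s)=\nabla_\beta v+D\,S(s)\,\nabla_xv. \tag{1}$$

Risk minimization uses only the first term of (1). In the second term, the planner can evaluate everything except $S$.

**Ripple Experiment** Let $\Lambda$ be the triangular wave of period 4, with $\Lambda(t)=t$ on $[-1,1]$ and $\Lambda(t)=2-t$ on $[1,3]$. Its primitive $Q(t)=\int_1^t\Lambda$ is periodic, and $|Q|\le1/2$. Set $a=\mu/2$ and fix $h>0$. Draw the following independently:

- a uniformly distributed orthogonal matrix $U$ with columns $u_1,\dots,u_d$;
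- phases $\phi_1,\dots,\phi_d$, each uniform on $[0,4)$;
- amplitudes $A_1,\dots,A_d$, each distributed as the length of a $N(0,h^2I_3)$ vector.

The *ripple of size $h$* is

$$\xi(x)=\sum_{j=1}^d\frac{A_j^2}{a}\,Q\!\left(\frac{a\,u_j^\top x}{A_j}+\phi_j\right). \tag{2}$$

Its height is of order $h^2$ and its slope is of order $h$. Its Hessian has eigenvalues $\pm a$ for every $h$. After seeing the report $X$, the planner computes $H=\nabla^2\xi(X)$ and

$$\hat S=\frac{\operatorname{tr}(H)\,I-(d+2)H}{2a^2},\qquad \hat\Gamma=\nabla_\beta v+D\,\hat S\,\nabla_xv. \tag{3}$$

The derivatives are evaluated at $X$, $Y$ and the announced parameter.

> **Algorithm 1: Ripple Experiment for Optimizing Personalized Policy**
>
> **Input:** $\hat\beta^1\in B$, step sizes $\eta_t$, sizes $h>0$ and $\rho\in(0,\rho_0)$, horizon $T$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\beta_t=\hat\beta^t+\rho b_t$, with $b_t$ uniform in the unit ball of $\mathbb R^k$.
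> 2. Draw a ripple $\xi_t$ and announce $w(\cdot;\beta_t)+\xi_t$ to one new agent.
> 3. Observe $X_t$ and $Y_t$, and compute $\hat\Gamma^t$ from (3).
> 4. Let $\hat\beta^{t+1}$ be the projection of $\hat\beta^t+\eta_t\hat\Gamma^t$ onto $B$.

Step 1 only smooths possible kinks in $\Pi$. The estimator divides by neither $\rho$ nor $h$.

## 3 Theoretical Results

The main result holds for each individual separately, and the only randomness in it is the planner's.

**Theorem 1.** Suppose Assumption 1 holds. Fix any type, any $\beta\in B^+$ and any $h>0$, and announce $w(\cdot;\beta)+\xi$. The best response $X$ is unique, and $H$ exists almost surely. Let $s=\nabla\xi(X)$.

(a) $X=r_\beta(s)$ and $s\sim N(0,h^2I_d)$.

(b) $\mathbb E[\hat S\mid s]=S(s)$ and $\|\hat S\|\le 2d/\mu$.

(c) If Assumption 2 also holds, then

$$\mathbb E[\hat\Gamma\mid s]=\nabla_\beta F(\beta,s),\qquad \|\hat\Gamma\|\le M:=K\left(1+\frac{2dL}{\mu}\right).$$

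All proofs are in Appendix A. The agent selects her own marginal reward $s$ by choosing where to locate, yet part (a) says that $s$ is distributed as if it had been assigned at random. The experiment therefore contains all the information in a Gaussian perturbation of the rule's slopes, and distorts behavior by the same amount. Her self-selection appears only in the curvature at her chosen point, where it measures her responsiveness.

We define regret from realized payoffs, so that every perturbation is counted:

$$\mathrm{Reg}_T=T\sup_{\beta\in B}\Pi(\beta)-\mathbb E\sum_{t=1}^T\pi(W_t,X_t,Y_t).$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and fix $T$ and $\delta>0$. For every sufficiently small $\rho$, and then every sufficiently small $h$, Algorithm 1 satisfies the following. The thresholds depend only on $T,\delta,d,k$ and the stated constants.

(a) If $B$ has diameter $R<\infty$, $\Pi$ is $\sigma$-strongly concave on $B^+$, and $\eta_t=1/(\sigma t)$, then

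$$\mathrm{Reg}_T\le \frac{M^2}{2\sigma}(1+\log T)+\delta .$$

(b) If $B$ has diameter $R<\infty$, $\Pi$ is concave on $B^+$, and $\eta_t=R/(M\sqrt T)$, then $\mathrm{Reg}_T\le RM\sqrt T+\delta$.

(c) If $B=\mathbb R^k$, $\nabla\Pi$ is $\ell$-Lipschitz, $\sup\Pi-\Pi(\hat\beta^1)\le V$, and $\eta_t=\sqrt{2V/(\ell M^2T)}$, then

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Pi(\hat\beta^t)\|^2\le M\sqrt{\frac{2\ell V}{T}}+\delta .$$

These are the standard rates for a learner who observes stochastic gradients (Zinkevich, 2003; Hazan et al., 2007; Ghadimi and Lan, 2013). A planner who observed each agent's cost function would have the gradient bound $K(1+L/\mu)$. Not observing it multiplies this bound by at most $2d$.

The gradient can also be estimated at the parametric rate while the *total* cost of the experiment vanishes.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $\nabla\Pi$ is $\ell$-Lipschitz. Run Algorithm 1 on $n$ agents with $\hat\beta^1=\beta$ and $\eta_t=0$. For any $\delta>0$, if $\rho$ and then $h$ are small enough, the expected total payoff is within $\delta$ of $n\Pi(\beta)$, and

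$$\mathbb E\Big\|\frac1n\sum_{t=1}^n\hat\Gamma^t-\nabla\Pi(\beta)\Big\|^2\le\frac{M^2}{n}+\delta .$$

### 3.1 Comparison with Parameter Perturbation

Could a better way of varying $\beta$ achieve the same rates? And how much of the gain survives if agents cannot control their measured behavior finely enough to follow a small ripple? We answer both questions for Example 2 without the search history.

A buyer chooses a quantity $x\in[0,1]$. Her valuation $u(x,\theta)$ is continuous and $\tfrac23$-strongly concave. The seller observes $X=x+\tau N$, where $\tau\in[0,1]$ is known and $N$ is an independent standard normal variable realized after the choice.

A *tariff* is a payment function $P(X)$ whose expectation $P_\tau(x)=\mathbb EP(x+\tau N)$ is finite and lower semicontinuous on $[0,1]$, with $P_\tau(0)\le0$. The last condition says that a buyer who takes nothing is not charged in expectation. The buyer maximizes $u-P_\tau$.

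Let $q(p)$ be mean demand under the linear tariff $P(X)=pX$. Let $\mathcal G$ be the class of populations for which $q'$ is 1-Lipschitz on $[\tfrac12,\tfrac32]$ and $\Pi(p)=pq(p)$ is $10^{-3}$-strongly concave on $B=[\tfrac34,\tfrac54]$. Regret is measured against the best linear price in $B$.

**Theorem 3.** For all $T\ge2$ and $\tau\in[0,1]$, up to absolute constant factors,

$$\inf_{\text{linear tariffs}}\ \sup_{\mathcal G}\ \mathrm{Reg}_T\asymp\sqrt T,\qquad\quad \inf_{\text{all tariffs}}\ \sup_{\mathcal G}\ \mathrm{Reg}_T\asymp\log T+\tau\sqrt T .$$

Both infima range over adaptive, randomized sellers.

In the populations used for the lower bounds, a linear price is optimal among all tariffs. Nonlinear tariffs therefore help there only through what they reveal. When $\tau=0$, these populations satisfy the conditions of Theorem 2(a), so no method that announces only rules $w(\cdot;\beta)$ can match that guarantee. When $\tau>0$, the rate $\sqrt T$ returns with a coefficient proportional to the noise. Regret remains logarithmic exactly when $\tau=O(\log T/\sqrt T)$.

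## 4 Counterfactual Analysis

Theorem 1 recovers averages of response matrices. Counterfactuals away from the current rule also depend on their dispersion. In Example 1, for instance, the variance of manipulation ability enters the prediction error.

Linear rules cannot reveal this dispersion in general, as the quantile construction of Hausman and Newey (2016) shows. Let $w=\beta x$. In one population, reports are $Z+\gamma\beta$, where $Z$ is standard normal and $\gamma$ is independently 1 or 3 with equal probability. In a second, each individual reports a fixed quantile of that distribution at every $\beta$. Her response has slope $\mathbb E[\gamma\mid Z+\gamma\beta=x]\in[1,3]$, so it comes from a smooth, strongly convex cost. The two populations agree under every linear rule. At $\beta=0$, however, $S\in\{1,3\}$ in the first and $S=2$ in the second.

A kinked perturbation separates them. Draw $H$ from a density that is positive on the cone $\mathcal P_d$ of positive definite matrices and zero elsewhere. Draw $\phi$ independently and uniformly from $[0,1)^d$. Announce $w(\cdot;\beta)+\xi$, where now

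$$\xi(x)=\min_{m\in h(\mathbb Z^d+\phi)}\ \tfrac12(x-m)^\top H(x-m). \tag{4}$$

Let $\iota=1$ if the minimizer $m$ is unique at the report $X$, and $\iota=0$ otherwise. Thus $\iota=0$ means that the agent bunches at a kink.

**Assumption 3.** For every type, $f_\beta$ is finite and twice continuously differentiable near its maximizer $x^0=r_\beta(0)$.

**Theorem 4.** Fix $\beta$, suppose Assumptions 1 and 3 hold, and write $S=S(0)$. For every smooth, compactly supported function $\chi$ on $\mathcal P_d$, there is a known weight $\omega$ with $\mathbb E|\omega(H)|<\infty$ such that, for every type,

$$\lim_{h\to0}\mathbb E[\omega(H)\,\iota\mid\theta]=\chi(S).$$

If $n$ agents face independent copies of (4), with $h_n\to0$ at any rate, then for every bounded continuous $\zeta$,

$$\frac1n\sum_{i=1}^n\omega(H_i)\,\iota_i\,\zeta(X_i,Y_i)\ \to_p\ \mathbb E[\chi(S)\,\zeta(x^0,Y)].$$

These limits determine the joint distribution of $(x^0,Y,S)$.

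Suppose in addition that each cost is a quadratic function on $\mathbb R^d$, with arbitrarily distributed coefficients. Then $\nabla c(x^0)=\nabla_xw(x^0;\beta)$ and $\nabla^2c=S^{-1}+\nabla_x^2w(x^0;\beta)$ determine the cost up to a constant. One wave, arbitrarily close to a single rule, therefore identifies $\Pi$ on all of $B$. It identifies the global maximizers whether or not $\Pi$ is concave.

## 5 Conclusion

An optimizing agent responds to the curvature of a rule as well as to its slope, and a planner can change the curvature substantially while barely changing the rule. For quasilinear, strongly concave utility, randomizing the curvature yields unbiased individual gradients at arbitrarily small cost. In the pricing problem, the cost of learning beyond $\log T$ is proportional to the noise between what agents choose and what the planner measures. Our results are theoretical. How fine a ripple real agents will follow is an empirical question, and extensions to income effects and discrete responses remain open.

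## References

Becker, G., M. DeGroot, and J. Marschak, "Measuring utility by a single-response sequential method," *Behavioral Science*, 1964.

Björkegren, D., J. Blumenstock, and S. Knight, "Manipulation-proof machine learning," arXiv:2004.03865, 2020.

Blomquist, S., W. Newey, A. Kumar, and C.-Y. Liang, "On bunching and identification of the taxable income elasticity," *Journal of Political Economy*, 2021.

Broder, J. and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Operations Research*, 2012.

Dai, Y., T. Lin, and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," arXiv:2611.10345, 2026.

Dong, J., A. Roth, Z. Schutzman, B. Waggoner, and Z. S. Wu, "Strategic classification from revealed preferences," *EC*, 2018.

Du, S., M. Xie, and R. Dong, "Trust-region optimization for performative prediction without response modeling," arXiv:2611.31492, 2026.

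Flaxman, A., A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting," *SODA*, 2005.

Frankel, A. and N. Kartik, "Improving information from manipulable data," *Journal of the European Economic Association*, 2022.

Gårding, L., "The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals," *Annals of Mathematics*, 1947.

Ghadimi, S. and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM Journal on Optimization*, 2013.

Gill, R. and B. Levit, "Applications of the van Trees inequality," *Bernoulli*, 1995.

Goff, L., "Partial identification from bunching at kinks and notches," arXiv:2205.10310, 2022.

Hardt, M., N. Megiddo, C. Papadimitriou, and M. Wootters, "Strategic classification," *ITCS*, 2016.

Hausman, J. and W. Newey, "Individual heterogeneity and average welfare," *Econometrica*, 2016.

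Hazan, E., A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

Liu, H., Q. Li, and H.-T. Wai, "Two-timescale derivative free optimization for performative prediction with Markovian data," arXiv:2310.05792, 2023.

Milgrom, P. and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, 2002.

Miller, J., J. Perdomo, and T. Zrnic, "Outside the echo chamber: Optimizing the performative risk," *ICML*, 2021.

Muirhead, R., *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

Munro, E., "Learning to personalize treatments when agents are strategic," arXiv:2011.06528, version of February 2021.

Perdomo, J., T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *ICML*, 2020.

Saez, E., "Using elasticities to derive optimal income tax rates," *Review of Economic Studies*, 2001.

Saez, E., "Do taxpayers bunch at kink points?," *American Economic Journal: Economic Policy*, 2010.

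Shamir, O., "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

Tsybakov, A., *Introduction to Nonparametric Estimation*, Springer, 2009.

Wager, S. and K. Xu, "Experimenting in equilibrium," *Management Science*, 2021.

Zinkevich, M., "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

Zuo, S., "The power of menus in dynamic pricing: Optimal regret and equivalence results," arXiv:2604.24093, 2026.

## A Proofs

### A.1 Proof of Lemma 1

(a) The map $r_\beta$ is the gradient of the convex conjugate of $-f_\beta$. The conjugate of a proper, closed, $\mu$-strongly convex function has a $1/\mu$-Lipschitz gradient. Its Hessian therefore exists almost everywhere and has the stated properties.

(b) Take a feasible $y$ and $t\in(0,1]$. Optimality of $x$ and concavity of $f_\beta$ give

$$0\ge (f_\beta+\xi)(x+t(y-x))-(f_\beta+\xi)(x)\ge t\,[f_\beta(y)-f_\beta(x)+\nabla\xi(x)^\top(y-x)]+o(t).$$

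Divide by $t$ and let $t\to0$.

(c) Let $x=r_\beta(s)$ and $x'=r_{\beta'}(s)$. By (b),

$$x'=r_\beta\big(s+\nabla_xw(x';\beta')-\nabla_xw(x';\beta)\big).$$

Hence $\|x'-x\|\le L\|\beta'-\beta\|/\mu$. The feasible set is convex, so the Lipschitz bounds on $F$ follow. The argument of $r_\beta$ in the display is $s+D(x,\beta)^\top(\beta'-\beta)+o(\|\beta'-\beta\|)$. Whenever $S(s)$ exists, the Jacobian of $\beta\mapsto r_\beta(s)$ is therefore $S(s)D^\top$. The chain rule gives (1). □

### A.2 Proof of Theorem 1

The gradient of $\xi$ is $a$-Lipschitz, so $f_\beta+\xi$ is $\mu/2$-strongly concave and has a unique maximizer $X$. Lemma 1(b) gives $X=r_\beta(s)$.

*Step 1: the phase at the chosen point.* Condition on $U$ and $A=\operatorname{diag}(A_j)$. Let $\psi=aA^{-1}U^\top X+\phi$. Applying $\Lambda$ coordinatewise, we have $s=UA\Lambda(\psi)$. Therefore

$$\phi=\Phi(\psi):=\psi-aA^{-1}U^\top r_\beta\big(UA\Lambda(\psi)\big).$$

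In the norm $\psi\mapsto\|A\psi\|$, the subtracted term has Lipschitz constant at most $a/\mu=1/2$. This uses that $A$ is diagonal and $\Lambda$ is 1-Lipschitz. So $\Phi$ is a bi-Lipschitz bijection of $\mathbb R^d$. It commutes with translations by $4\mathbb Z^d$ and thus induces a bijection of the torus $\mathbb R^d/4\mathbb Z^d$.

Since $\phi$ is uniform, the change of variables formula for Lipschitz maps shows that $\psi$ has density $4^{-d}|\det\nabla\Phi(\psi)|$ on the torus. In particular, almost surely no $\psi_j$ is at a corner of $\Lambda$, so $H$ exists.

Set $\lambda=\Lambda(\psi)\in(-1,1)^d$ and $\epsilon=\Lambda'(\psi)\in\{-1,1\}^d$. Up to null sets, $\psi\mapsto(\lambda,\epsilon)$ is a bijection that carries Lebesgue measure on the torus to Lebesgue measure times counting measure. The matrix $UA$ is invertible, so $S=S(UA\lambda)$ exists for almost every $\lambda$. There,

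$$\nabla\Phi=A^{-1}\big[I-aU^\top SU\operatorname{diag}(\epsilon)\big]A .$$

The bracket is within $1/2$ of the identity, so its determinant is positive. Expanding in principal minors, the joint density of $(\lambda,\epsilon)$ is

$$4^{-d}\sum_{J\subseteq\{1,\dots,d\}}(-a)^{|J|}\det\big[(U^\top SU)_{JJ}\big]\prod_{j\in J}\epsilon_j . \tag{5}$$

The matrix $S$ in (5) depends on $\lambda$ but not on $\epsilon$.

*Step 2: the distribution of $s$.* Summing (5) over $\epsilon$ leaves only the term $J=\emptyset$. So $\lambda$ is uniform on $(-1,1)^d$ and independent of $(U,A)$. The variable $A_j/h$ has density $\sqrt{2/\pi}\,y^2e^{-y^2/2}$ on $y>0$. Hence $A_j\lambda_j/h$ has density

$$\int_{|t|}^\infty\frac1{2y}\sqrt{2/\pi}\,y^2e^{-y^2/2}\,dy=\frac{e^{-t^2/2}}{\sqrt{2\pi}}.$$

Given $U$, the vector $s=UA\lambda$ is therefore $N(0,h^2I)$. This proves (a) and shows that $s$ is independent of $U$.

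*Step 3: the curvature.* Multiplying (5) by $\epsilon_j$ and summing over $\epsilon$ leaves only the term $J=\{j\}$. Thus

$$\mathbb E[\epsilon_j\mid U,A,\lambda]=-a\,u_j^\top S(s)u_j .$$

We have $H=a\sum_j\epsilon_ju_ju_j^\top$. For $u$ uniform on the unit sphere and $S$ symmetric,

$$\mathbb E[(u^\top Su)\,uu^\top]=\frac{2S+\operatorname{tr}(S)I}{d(d+2)}.$$

By independence of $s$ and $U$,

$$\mathbb E[H\mid s]=-a^2\,\frac{2S(s)+\operatorname{tr}(S(s))I}{d+2},\qquad \mathbb E[\operatorname{tr}H\mid s]=-a^2\operatorname{tr}S(s).$$

Substituting into (3) gives $\mathbb E[\hat S\mid s]=S(s)$. The eigenvalues of $\hat S$ are $\big(\sum_{i\ne j}\epsilon_i-(d+1)\epsilon_j\big)/(2a)$, each at most $d/a$ in absolute value. This proves (b).

Given the type, every term of $\hat\Gamma$ other than $\hat S$ is a function of $X=r_\beta(s)$. Part (c) now follows from (b), equation (1) and Assumption 2. □

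### A.3 Proof of Theorem 2 and Corollary 1

Let $b$ be uniform in the unit ball of $\mathbb R^k$, and let $b^\circ$ be uniform on its boundary. For Lipschitz $g$, the divergence theorem gives the identity used by Flaxman et al. (2005):

$$\nabla_\beta\,\mathbb Eg(\beta+\rho b)=\mathbb E\nabla g(\beta+\rho b)=\frac k\rho\,\mathbb E[g(\beta+\rho b^\circ)\,b^\circ].$$

Let $\bar\Pi(\beta)=\mathbb E\,\Pi(\beta+\rho b)$. It inherits the concavity or strong concavity of $\Pi$, and $|\bar\Pi-\Pi|\le M\rho$.

Write $\mathbb E_t$ for expectation given the history before period $t$. By Theorem 1(a), $s$ is independent of the type and of $\beta_t$, and $\mathbb E\|s\|\le h\sqrt d$. Apply the identity to $F(\cdot,s)$ and to $\Pi$. Theorem 1(c), Fubini's theorem and Lemma 1(c) then give

$$\|\mathbb E_t\hat\Gamma^t-\nabla\bar\Pi(\hat\beta^t)\|\le\frac k\rho\cdot\frac{Kh\sqrt d}{\mu}.$$

Since $|\xi|\le\Xi:=\sum_jA_j^2/\mu$, Assumption 2 also gives

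$$|\mathbb E_t\,\pi(W_t,X_t,Y_t)-\bar\Pi(\hat\beta^t)|\le \frac{Kh\sqrt d}\mu+K\,\mathbb E(\Xi+\Xi^2).$$

Fix $e>0$. Take $\rho\le e/M$, and also $\rho\le e/\ell$ when $\nabla\Pi$ is $\ell$-Lipschitz. Then take $h$ small enough that the last two bounds are at most $e$.

*Parts (a) and (b).* Fix $\beta\in B$ and let $Z_t=\mathbb E\|\hat\beta^t-\beta\|^2$. Projection is nonexpansive, so

$$\mathbb E\big[(\beta-\hat\beta^t)^\top\hat\Gamma^t\big]\le\frac{Z_t-Z_{t+1}}{2\eta_t}+\frac{\eta_t}2\,\mathbb E\|\hat\Gamma^t\|^2. \tag{6}$$

Setting $\sigma=0$ in part (b), concavity gives

$$\mathbb E[\bar\Pi(\beta)-\bar\Pi(\hat\beta^t)]\le\frac{Z_t-Z_{t+1}}{2\eta_t}-\frac\sigma2Z_t+\frac{\eta_tM^2}2+eR .$$

Sum over $t$. The terms in $Z_t$ telescope to at most 0 in (a), and to at most $R^2/(2\eta_1)$ in (b). Passing from $\bar\Pi$ to $\Pi$ and to realized payoffs adds at most $2eT$. Take $e=\delta/(T(R+2))$.

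*Part (c).* Here $\|\nabla\bar\Pi-\nabla\Pi\|\le e$, so $\hat\Gamma^t$ has bias at most $2e$ for $\nabla\Pi(\hat\beta^t)$. With $\eta=\eta_t$, smoothness and $\|\nabla\Pi\|\le M$ give

$$\mathbb E\,\Pi(\hat\beta^{t+1})\ge\mathbb E\,\Pi(\hat\beta^t)+\eta\,\mathbb E\|\nabla\Pi(\hat\beta^t)\|^2-2\eta Me-\tfrac12\ell\eta^2M^2 .$$

Sum over $t$, divide by $\eta T$, and take $e=\delta/(2M)$.

*Corollary 1.* The $\hat\Gamma^t$ are i.i.d., bounded by $M$, and have bias at most $2e$. Each expected payoff is within $2e$ of $\Pi(\beta)$. Take $e$ with $\max(4e^2,2ne)\le\delta$. □

### A.4 Proof of Theorem 3

Below, $c_0$ and $C_0$ denote positive absolute constants that may change from line to line.

**Upper bounds.** Let $h=\max(\tau,T^{-1/2})$ and $\kappa=e^{-\tau^2/(2h^2)}\ge e^{-1/2}$. Given $p\in B$ and $0<a\le1/4$, draw $\phi$ uniformly from $[0,2\pi)$ and offer

$$P(X)=pX-ah^2\big[\kappa^{-1}\cos(X/h+\phi)-\cos\phi\big].$$

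Then $P_\tau(x)=px-ah^2[\cos(x/h+\phi)-\cos\phi]$, which vanishes at zero.

Let $q_\theta$ be the buyer's own demand curve, which is $\tfrac32$-Lipschitz. Let $x$ be her choice and $\psi=x/h+\phi$. Lemma 1(b) gives $x=q_\theta(p+ah\sin\psi)$. As in Step 1 of A.2, $\psi$ modulo $2\pi$ has density

$$\frac1{2\pi}\big[1-a\,q_\theta'(p+ah\sin\psi)\cos\psi\big].$$

Any bounded function of $\sin\psi$ integrates to zero against $\cos\psi$. Averaging over types and using that $q'$ is Lipschitz,

$$\mathbb Ex=\frac1{2\pi}\int_0^{2\pi} q(p+ah\sin\psi)\,d\psi=q(p)+O(a^2h^2),$$

$$\mathbb E\cos\psi=-\frac a{2\pi}\int_0^{2\pi} q'(p+ah\sin\psi)\cos^2\psi\,d\psi=-\frac a2\big[q'(p)+O(ah)\big].$$

Expected revenue is thus $\Pi(p)+O(a^2h^2)$. Since $\mathbb E[\cos(X/h+\phi)\mid x,\phi]=\kappa\cos\psi$, the statistic

$$\hat\Gamma=X-\frac{2p}{\kappa a}\cos(X/h+\phi)$$

has mean $\Pi'(p)+O(ah)$ and second moment $O(a^{-2})$.

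Run projected gradient ascent with $\eta_t=2/(\sigma t)$, where $\sigma=10^{-3}$, and with $a=a_t$. Use (6), and bound the bias term by $|\text{bias}|\,|p-p_t|\le\text{bias}^2/\sigma+\sigma(p-p_t)^2/4$. The distance terms telescope, leaving

$$\mathrm{Reg}_T\le C_0\sum_{t=1}^T\Big(\frac1{ta_t^2}+a_t^2h^2\Big). \tag{7}$$

With $a_t^2=\frac1{16}\min\{1,1/(h\sqrt t)\}$, this is $O(\log T+h\sqrt T)=O(\log T+\tau\sqrt T)$.

For linear tariffs, offer the price $p+a\epsilon$ with a random sign $\epsilon$, and use $\hat\Gamma=\epsilon(p+a\epsilon)X/a$. Its bias is $O(a)$, its second moment is $O(a^{-2})$, and the revenue loss is $O(a^2)$. So (7) holds with $h=1$, which gives $O(\sqrt T)$.

**A family of populations.** Let $u(x)=x+(zx-x^2/2)/\gamma$, where $z+3$ is standard exponential. Independently, let $\gamma$ have density $g_\Delta(\gamma)=1+\Delta(\gamma-1)$ on $[\tfrac12,\tfrac32]$. We take $|\Delta|\le\Delta_0$ for a small absolute constant $\Delta_0\le\tfrac12$.

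Demand at the linear price $p$ is $x^p=z-\gamma(p-1)$, truncated to $[0,1]$. For $p\in[\tfrac12,\tfrac32]$ and $0\le x<1$,

$$\mathbb P(x^p>x\mid\gamma)=e^{-3-x-\gamma(p-1)}. \tag{8}$$

So $q_\Delta(p)=\alpha\,\mathbb E_\Delta e^{-\gamma(p-1)}$, where $\alpha=e^{-3}(1-e^{-1})$, and $|q_\Delta''|\le1$. On $[0.7,1.3]$,

$$\Pi_\Delta''(p)=\alpha\,\mathbb E_\Delta\big[\gamma(\gamma p-2)e^{-\gamma(p-1)}\big]\le-0.075\,\alpha\,e^{-0.45}\le-10^{-3}.$$

The family therefore lies in $\mathcal G$. Also $\Pi_\Delta'(1)=-\alpha\Delta/12$. By the implicit function theorem, for small $\Delta_0$ the optimal price $p_\Delta$ is interior to $B$ and smooth in $\Delta$, with $p_0=1$. Its derivative is bounded away from zero, and so is the derivative of $m(\Delta):=q_0(p_\Delta)$.

**Lemma 2.** If $\Delta_0$ is small enough, then for every $|\Delta|\le\Delta_0$ and every tariff $P$, with induced choice $x^P$,

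$$\Pi_\Delta(p_\Delta)-\mathbb E_\Delta P_\tau(x^P)\ \ge\ \tfrac18\,\mathbb E_0\big(x^P-x^{p_\Delta}\big)^2 .$$

*Proof.* Write $p=p_\Delta$, $x=x^P$, $\bar x=x^p$ and $y=z-\gamma(p-1)$. With $l(x)=yx-x^2/2$, we have $u(x)=px+l(x)/\gamma$, and $\bar x$ maximizes $l$ on $[0,1]$. Define

$$J=l(\bar x)-l(x)\ge\tfrac12(x-\bar x)^2,\qquad V(y,\gamma)=\max_{[0,1]}(u-P_\tau)-l(\bar x)/\gamma .$$

The seller's gain over the linear price is

$$P_\tau(x)-p\bar x=p(x-\bar x)-J/\gamma-V. \tag{9}$$

If $y\le-2$, then $\bar x=0$ and $V\ge-P_\tau(0)\ge0$. So (9) is at most $(p+y/\gamma)x-x^2/(2\gamma)\le-x^2/3$.

Now condition on $y\ge-2$, and write $\tilde{\mathbb E}$ for this conditional expectation. Then $y+2$ is standard exponential and independent of $\gamma$, which has density $\tilde g\propto e^{-\gamma(p-1)}g_\Delta$. The first-order condition for $p$ says that $p\,\tilde{\mathbb E}\gamma=1$.

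By the envelope theorem (Milgrom and Segal, 2002), $V$ is absolutely continuous in each argument, with $\partial_yV=(x-\bar x)/\gamma$ and $\partial_\gamma V=J/\gamma^2$ almost everywhere. Let $\bar V(\gamma)=\tilde{\mathbb E}[V\mid\gamma]$. Integrating by parts in $y$,

$$\bar V(\gamma)=V(-2,\gamma)+\tilde{\mathbb E}[x-\bar x\mid\gamma]/\gamma\ \ge\ \tilde{\mathbb E}[x-\bar x\mid\gamma]/\gamma .$$

The conditional mean of (9) is thus at most $\tilde{\mathbb E}[(p\gamma-1)\bar V(\gamma)]-\tilde{\mathbb E}[J/\gamma]$.

Let $\Psi(\gamma)=\int_\gamma^{3/2}(pt-1)\tilde g(t)\,dt$, which vanishes at both endpoints. Integrating by parts in $\gamma$, the last bound equals

$$-\tilde{\mathbb E}\left[\Big(1-\frac{\Psi(\gamma)}{\gamma\tilde g(\gamma)}\Big)\frac J\gamma\right].$$

At $\Delta=0$ we have $\tilde g=1$ and $\Psi\le1/8$, so $\Psi/(\gamma\tilde g)\le1/4$. By uniform continuity this ratio is at most $1/2$ for small $\Delta_0$, independently of $P$. The conditional mean of (9) is then at most $-\tilde{\mathbb E}(x-\bar x)^2/6$. Combine the two ranges of $y$ and use $g_\Delta\ge3/4$. □

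Let $P_t$ be the tariff in period $t$. Let $\hat m_t$ be the mean of $x^{P_t}$ in population 0, which is a function of the seller's history. Write $R_\Delta$ for regret in population $\Delta$. Lemma 2 and Jensen's inequality give

$$R_\Delta\ge\frac18\sum_{t=1}^T\mathbb E_\Delta\big(\hat m_t-m(\Delta)\big)^2. \tag{10}$$

**The $\log T$ lower bound.** The statistic $\hat m_t$ is a randomized function of $t-1$ types. Each type has Fisher information $\int(\gamma-1)^2/g_\Delta\le1/9$ about $\Delta$. Fix a smooth prior on $[-\Delta_0,\Delta_0]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of $\hat m_t$ from below by

$$\frac{(\mathbb E\,m'(\Delta))^2}{I_0+(t-1)/9}\ge\frac{c_0}t .$$

By (10), $\sup_\Delta R_\Delta\ge c_0\log T$.

**The $\sqrt T$ lower bounds.** Let $\nu=1$ for a seller restricted to linear tariffs. For an unrestricted seller let $\nu=\tau$, where we may assume $\tau>0$.

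Fix a tariff and put $E^2=\mathbb E_0(x^P-x^1)^2$. The likelihood ratio of $X$ in population $\Delta$ to population 0 is $1+\Delta j(X)$, where $j(X)=\mathbb E_0[\gamma-1\mid X]$ has mean zero. Since $-\log(1+t)\le-t+t^2$ for $|t|\le\tfrac12$, the one-period divergence satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)\le\Delta^2\mathbb E_0j^2$. We claim that

$$\mathbb E_0j^2\le C_0E^2/\nu^2. \tag{11}$$

Pinsker's inequality, applied to the posterior of $\gamma$, bounds $\mathbb E_0j^2$ by half the mutual information of $\gamma$ and $X$. That information is at most $\mathbb E_0\,\mathrm{KL}(\mathrm{law}(X\mid\gamma)\,\|\,\mathcal Q)$ for any fixed law $\mathcal Q$. Take $\mathcal Q$ to be the law of $x^1+\tau N$, noting that $x^1$ depends only on $z$.

- For a general tariff, condition on $z$ and use joint convexity of KL. The Gaussian formula gives the bound $E^2/(2\tau^2)$.
- For a linear price $p\in[\tfrac12,\tfrac32]$, removing the noise can only increase the divergence. By (8), the likelihood ratio of $x^p$ given $\gamma$ to $x^1$ is uniformly $1+O(|p-1|)$, including at the atoms 0 and 1. So the divergence is $O((p-1)^2)$, while $E\ge|q_0(p)-q_0(1)|\ge c_0|p-1|$.
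- For any other linear price, monotonicity of $q_0$ gives $E\ge c_0$, while $|j|\le\tfrac12$.

This proves (11). By Lemma 2 and the chain rule, the divergence between the laws of the full histories is at most $C_0\Delta^2R_0/\nu^2$.

Let $\mathcal A$ be the event that $T^{-1}\sum_t\hat m_t$ is closer to $m(\Delta)$ than to $m(0)$. The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal A)+\mathbb P_\Delta(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)}$ (Tsybakov, 2009, Lemma 2.6). Together with (10), it gives

$$R_0+R_\Delta\ge c_0T\Delta^2\exp\big(-C_0\Delta^2R_0/\nu^2\big).$$

Take $\Delta^2=\Delta_0^2\,\nu/\sqrt T$. Either $R_0\ge\nu\sqrt T$, or the exponent is bounded and $R_0+R_\Delta\ge c_0\nu\sqrt T$. This proves the bound for linear tariffs. Combined with the $\log T$ bound, it also proves the bound for general tariffs. □

### A.5 Proof of Theorem 4

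Let $\Omega=-\nabla^2f_\beta(x^0)$. By the inverse function theorem, $r_\beta$ is continuously differentiable near 0, and $S=\Omega^{-1}$. For symmetric $Z$, write $\det_+Z=\det Z$ if $Z\succ0$ and $\det_+Z=0$ otherwise.

*Step 1: the probability of not bunching.* Fix a type and an $H$ with $\det(\Omega-H)\ne0$. This excludes only a null set of $H$. We show that

$$\lim_{h\to0}\mathbb P(\iota=1\mid\theta,H)=\mathcal K(H,\Omega):=\frac{\det_+(\Omega-H)}{\det\Omega}\in[0,1]. \tag{12}$$

Since $\xi$ is continuous and uniformly $O(h^2)$, best responses exist and lie within $O(h)$ of $x^0$. If $\iota=1$, the second-order condition requires $H\preceq-\nabla^2f_\beta(X)$. When $\Omega-H$ has a negative eigenvalue, this fails for small $h$, and (12) follows.

Suppose instead that $H\prec\Omega$. The function $\xi(x)-x^\top Hx/2$ is a minimum of affine functions. So $f_\beta+\xi$ is strictly concave on a fixed ball around $x^0$. For small $h$, the best response is unique, and any point of that ball with zero gradient is the best response.

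Let $\mathcal V$ be the open Voronoi cell of the origin in $\mathbb Z^d$ under the norm defined by $H$. It is bounded and convex, and has volume 1. By the first-order condition, $\iota=1$ exactly when some $m\in h(\mathbb Z^d+\phi)$ and $y\in\mathcal V$ satisfy $m+hy=r_\beta(hHy)$. At most one $m$ can do so, since the best response is unique. The expected number of points of the shifted lattice in a set is $h^{-d}$ times its volume. Hence

$$\mathbb P(\iota=1\mid\theta,H)=\operatorname{vol}\Big\{\frac{r_\beta(hHy)-x^0}{h}-y:\ y\in\mathcal V\Big\}.$$

The map in braces converges in $C^1(\mathcal V)$ to the invertible linear map $SH-I$. It is therefore injective for small $h$, and the volume tends to $\det(I-SH)$. This proves (12).

*Step 2: inversion.* We construct an integrable function $g$ on $\mathcal P_d$ such that

$$\int g(H)\,\mathcal K(H,\Omega)\,dH=\chi(\Omega^{-1})\qquad\text{for all }\Omega\succ0. \tag{13}$$

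The construction follows the inversion of Riesz integrals in Gårding (1947).

First let $d$ be odd, so that $N=(d+3)/2$ is an integer. The multivariate gamma integral (Muirhead, 1982, Theorem 2.1.11) gives, for $\Sigma\succ0$ and a constant $C_d>0$,

$$\int e^{-\operatorname{tr}(\Sigma Z)}\,{\det}_+Z\,dZ=C_d\,(\det\Sigma)^{-N}.$$

Let $\det(\partial)$ be the constant-coefficient differential operator on symmetric matrices with $\det(\partial)e^{\operatorname{tr}(\Sigma Z)}=(\det\Sigma)\,e^{\operatorname{tr}(\Sigma Z)}$. Set

$$\chi_1(\Omega)=\chi(\Omega^{-1})\det\Omega,\qquad g=C_d^{-1}\det(\partial)^N\chi_1 .$$

Both functions are smooth and compactly supported in $\mathcal P_d$. By integration by parts, the Laplace transform of $g$ is $C_d^{-1}(\det\Sigma)^N$ times that of $\chi_1$. So the convolution $g*\det_+$ has the same Laplace transform as $\chi_1$ on $\Sigma\succ0$. Both are continuous, so they are equal. Dividing by $\det\Omega$ gives (13).

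Now let $d$ be even. Choose a smooth, compactly supported $\tilde\chi$ on $\mathcal P_{d+1}$ with $\tilde\chi(\operatorname{diag}(S,1))=\chi(S)$. Let $\tilde g$ be its solution of (13) in dimension $d+1$. For $\tilde H=\begin{pmatrix}H&b\\b^\top&t\end{pmatrix}\succ0$, the Schur complement formula gives

$$\mathcal K\big(\tilde H,\operatorname{diag}(\Omega,1)\big)=(1-t)\,\mathcal K\Big(H+\frac{bb^\top}{1-t},\,\Omega\Big)$$

when $t<1$, and the left side is zero otherwise. For each $(b,t)$ with $t<1$, change variables to $H+bb^\top/(1-t)$, which lies in $\mathcal P_d$. Integrating $(1-t)\tilde g$ over $(b,t)$ then produces an integrable $g$ that satisfies (13).

*Step 3: estimation.* Let $\omega$ be $g$ divided by the density of $H$, so that $\mathbb E|\omega(H)|=\int|g|<\infty$. Equations (12) and (13) and dominated convergence give the first limit in the theorem. Since $X\to x^0$ for each type and each $H$, dominated convergence also gives

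$$\mathbb E[\omega(H)\,\iota\,\zeta(X,Y)]\to\mathbb E[\chi(S)\,\zeta(x^0,Y)].$$

The summands of the estimator are i.i.d. for each $n$. They are dominated by $\|\zeta\|_\infty|\omega(H_i)|$, whose law is integrable and does not depend on $n$. The weak law of large numbers for uniformly integrable arrays gives convergence in probability. Finally, $S\in\mathcal P_d$ for every type, and expectations of the products $\chi\zeta$ determine a probability law on $\mathbb R^d\times\mathbb R^{d_y}\times\mathcal P_d$. □
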